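# A Short Proof of the Optimal Control Law for Cooperative Target Realization with Choice-Based Actions

Claude

*Autonomous unpublished manuscript*

*Abstract* — This paper concerns a linear system steered by several agents who do not communicate and whose private choices jointly determine the required terminal state. Guo, Wong and Liu found the open-loop controls of least average energy when the target matrix is compatible and the system is controllable by each agent. We give a short, self-contained proof of their theorem. The block linear system in their formula says only that the coefficient vectors of all the agents have the same mean. Global optimality and uniqueness then follow by expanding one square, with no multipliers, variations or compactness argument. The proof also puts the optimal law in a symmetric closed form, and it extends to systems without the controllability assumption, for those targets that open-loop controls can realize.

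## I. Introduction

In a choice-based control system, each agent privately picks one of finitely many options at the initial time, and the state to be reached depends on the options picked by the whole team. The designer must supply one control function for every option of every agent, so that every combination lands on its own target.

Wong and Baillieul [9] studied such problems with average control energy as the cost, mainly for systems with bilinear input-output mappings. They also observed that a linear system with two agents can realize only targets that obey an additive constraint. Guo, Wong and Liu [3] treated linear systems with any number of agents and called the targets obeying this constraint *compatible*. Their main result, [3, Theorem 1], gives the optimal open-loop controls for a compatible target when each agent alone can control the system. Later papers consider inference of the other agent's choice from the state [6] and the use of controls as signals [5].

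The proof in [3] attaches a Lagrange multiplier to every combination of choices and uses first and second variations to restrict the form of the controls. It then eliminates dependent variables and computes the critical point of the reduced cost. Finally, a growth estimate and a compactness argument show that this point is the global minimum. This is the only proof of the theorem known to us, although we have seen only the opening parts of [5] and [6].

The objective of this paper is to replace that argument by a single observation. If the terminal states are to stay fixed, the contribution of each agent can change only by a vector that does not depend on its choice, and these vectors must sum to zero. Any such change is orthogonal to the proposed controls, because their coefficient vectors have the same mean for every agent. The resulting proof uses only the variation-of-constants formula and elementary linear algebra. It also shows that the block matrix in the theorem is invertible, a point for which [3] gives no details.

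The general devices involved are not new. Proving minimality of energy by orthogonality is classical for a single agent and a single target [2], [4], [7], and the projection theorem has been applied to multi-agent consensus in [8]. Separating a mean from deviations is standard in the analysis of variance and in mean-field team problems [1]. Our contribution is to recognize the equal-means condition in the formulas of [3] and to derive the whole theorem from it.

The paper has five sections. Section II gives an example and states the problem. Section III proves the theorem and records some consequences. Section IV, which is not needed for that proof, removes the controllability assumption. Section V concludes.

## II. Illustrative example and problem formulation

### *A. Illustrative Example*

Let $\dot x=u+v$ on $[0,1]$ with $x(0)=0$. The first agent applies $u_1$ or $u_2$, and the second applies $v_1$ or $v_2$. The pair $(u_i,v_j)$ must produce $x(1)=H_{ij}$, where

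$$H=\begin{bmatrix}6&2\\4&0\end{bmatrix}.$$

The constant controls that do so are

$$(u_1,u_2)=(s+1,\;s-1),\qquad (v_1,v_2)=(5-s,\;1-s),\qquad s\in\mathbb R .$$

The only freedom is to move a fixed amount from one agent to the other. The agents' mean controls are $s$ and $3-s$, and the average energy $s^2+(3-s)^2+5$ is least when these means agree. The same mechanism drives the general proof.

### *B. Problem Setup*

Let $t_0<T$, and let $L$ agents act on the system

$$\dot x(t)=Ax(t)+\sum_{l=1}^L B_lu_l(t),\qquad x(t_0)=x_0, \tag{1}$$

where $A\in\mathbb R^{n\times n}$ and $B_l\in\mathbb R^{n\times m_l}$. Agent $l$ has $N_l$ equally likely choices. On choice $i$ it applies an open-loop control $u_l^i\in L^2([t_0,T];\mathbb R^{m_l})$. Controls that agree almost everywhere are identified. The average energy of a family $u=(u_l^i)$ is $J(u)=\langle u,u\rangle$, for the inner product

$$\langle u,v\rangle=\sum_{l=1}^L\frac1{N_l}\sum_{i=1}^{N_l}\int_{t_0}^T u_l^i(t)^\top v_l^i(t)\,dt. \tag{2}$$

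A *target matrix* $H$ assigns a state $H_{i_1\cdots i_L}\in\mathbb R^n$ to each tuple of choices. The family $u$ is *target-achieving* if, for every tuple, the controls $u_1^{i_1},\dots,u_L^{i_L}$ give $x(T)=H_{i_1\cdots i_L}$. By variation of constants, this means

$$\sum_{l=1}^L G_lu_l^{i_l}=e^{-AT}H_{i_1\cdots i_L}-e^{-At_0}x_0,\qquad\text{where } G_lw=\int_{t_0}^Te^{-At}B_lw(t)\,dt. \tag{3}$$

The target matrix is *compatible* if, for any two distinct positions $l,m$ and any values of the indices,

$$H_{\cdots i_l\cdots i_m\cdots}-H_{\cdots i_l'\cdots i_m\cdots}=H_{\cdots i_l\cdots i_m'\cdots}-H_{\cdots i_l'\cdots i_m'\cdots}, \tag{4}$$

where the indices not shown are the same in all four terms. Each summand in (3) depends on one index only, so compatibility is necessary for a target-achieving family to exist.

Write $H_{\mathbf 1}=H_{1\cdots1}$, and let $H_l^i$ be the entry whose $l$-th index is $i$ and whose other indices are 1. Put

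$$y=e^{-AT}H_{\mathbf 1}-e^{-At_0}x_0,\qquad d_l^i=e^{-AT}(H_l^i-H_{\mathbf 1}),\qquad \bar d_l=\frac1{N_l}\sum_{i=1}^{N_l}d_l^i .$$

**Proposition 1:** If $H$ is compatible, then $u$ is target-achieving if and only if

$$\sum_{l=1}^LG_lu_l^{i_l}=y+\sum_{l=1}^Ld_l^{i_l}\qquad\text{for all }(i_1,\dots,i_L). \tag{5}$$

*Proof:* Pass from $(1,\dots,1)$ to $(i_1,\dots,i_L)$ by changing one index at a time. By (4), the increment of $H$ at the $l$-th step does not depend on the other indices, so it equals $H_l^{i_l}-H_{\mathbf 1}$. Hence the right-hand sides of (3) and (5) agree. □

## III. Optimal target-achieving control laws

We use the same hypothesis as [3].

**Assumption 1.** Every pair $(A,B_l)$ is controllable. Equivalently, every Gramian

$$W_l=\int_{t_0}^Te^{-At}B_lB_l^\top e^{-A^\top t}\,dt$$

is positive definite.

Set $W=W_1+\dots+W_L$. The following is [3, Theorem 1], with the invertibility of $\Omega$ and the uniqueness of the minimizer made explicit. Our $r$ and $p_l$ are denoted there by $\bar l$ and $\hat P_l^1$, and compatibility is the standing hypothesis of the section in which the theorem appears. The proof has three steps: we interpret the block system, check the terminal states, and expand the cost.

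**Theorem 1.** Let system (1) satisfy Assumption 1, let $H$ be compatible, and fix $r\in\{1,\dots,L\}$. Define a block matrix $\Omega$ and a block vector $\Theta$, with blocks indexed by $l,k\ne r$, by

$$\Omega_{lk}=\delta_{lk}I+W_r^{-1}W_k,$$

$$\Theta_l=W_l^{-1}e^{-AT}\sum_{i=1}^{N_l}\frac{H_{\mathbf 1}-H_l^i}{N_l}+W_r^{-1}\sum_{i=1}^{N_r}\frac{e^{-AT}H_r^i-e^{-At_0}x_0}{N_r}.$$

Then $\Omega$ is invertible. With $(p_l)_{l\neq r}=\Omega^{-1}\Theta$, the unique target-achieving family that minimizes $J$ is

$$\hat u_l^i(t)=\begin{cases}B_l^\top e^{-A^\top t}\left[W_l^{-1}e^{-AT}(H_l^i-H_{\mathbf 1})+p_l\right],&l\ne r,\\[6pt] B_r^\top e^{-A^\top t}\,W_r^{-1}\left[e^{-AT}H_r^i-e^{-At_0}x_0-\sum_{k\ne r}W_kp_k\right],&l=r.\end{cases} \tag{6}$$

*Proof. Step 1 (equal means).* Given any block vector $p=(p_l)_{l\ne r}$, define $p_r$ by

$$\sum_{l=1}^LW_lp_l=y. \tag{7}$$

Then, for $l\neq r$,

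$$(\Omega p)_l=p_l-p_r+W_r^{-1}y,\qquad \Theta_l=-W_l^{-1}\bar d_l+W_r^{-1}\bar d_r+W_r^{-1}y .$$

So $\Omega p=\Theta$ holds exactly when there is a vector $q$ with

$$p_l+W_l^{-1}\bar d_l=q\qquad\text{for all } l=1,\dots,L. \tag{8}$$

For vectors $p_l$ of this form, (7) reads $Wq=y+\sum_l\bar d_l$. This has exactly one solution $q$, since $W$ is positive definite. Thus the square system $\Omega p=\Theta$ has exactly one solution, and $\Omega$ is invertible. From now on $p$ is this solution.

*Step 2 (terminal states).* By (7), both cases of (6) read

$$\hat u_l^i(t)=B_l^\top e^{-A^\top t}P_l^i,\qquad P_l^i=p_l+W_l^{-1}d_l^i .$$

Hence $G_l\hat u_l^i=W_lP_l^i=W_lp_l+d_l^i$. Taking $i=i_l$ and summing over $l$ gives (5), so $\hat u$ is target-achieving. By (8), the mean of $P_l^i$ over $i$ is $q$ for every agent $l$.

*Step 3 (cost).* Let $\hat u+v$ be any target-achieving family. Then $\sum_lG_lv_l^{i_l}=0$ for every tuple. Varying $i_l$ alone shows that $G_lv_l^i$ is a vector $c_l$ independent of $i$, and $\sum_lc_l=0$. Therefore

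$$\langle\hat u,v\rangle=\sum_{l=1}^L\frac1{N_l}\sum_{i=1}^{N_l}(P_l^i)^\top G_lv_l^i=\sum_{l=1}^Lq^\top c_l=0 .$$

It follows that $J(\hat u+v)=J(\hat u)+J(v)$, which exceeds $J(\hat u)$ unless $v=0$. □

Step 1 solves the block system explicitly. The controls can therefore be written without $\Omega$ and without a distinguished agent.

**Corollary 1.** Under the hypotheses of Theorem 1, put $\bar y=y+\sum_l\bar d_l$. Then

$$\hat u_l^i(t)=B_l^\top e^{-A^\top t}\left[W^{-1}\bar y+W_l^{-1}(d_l^i-\bar d_l)\right], \tag{9}$$

$$J_{\min}=\bar y^\top W^{-1}\bar y+\sum_{l=1}^L\frac1{N_l}\sum_{i=1}^{N_l}(d_l^i-\bar d_l)^\top W_l^{-1}(d_l^i-\bar d_l). \tag{10}$$

*Proof:* Step 1 gives $q=W^{-1}\bar y$ and $P_l^i=q+W_l^{-1}(d_l^i-\bar d_l)$, which is (9). Substitute this into $J(\hat u)=\sum_lN_l^{-1}\sum_i(P_l^i)^\top W_lP_l^i$. The cross terms vanish because $d_l^i-\bar d_l$ has mean zero over $i$. □

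**Remark 1.** Averaging the right-hand sides of (3) and (5) gives $\bar y=e^{-AT}\bar H-e^{-At_0}x_0$, where $\bar H$ is the mean of all the target states. So the agents share the work of reaching the mean target, and each agent alone supplies the deviation caused by its own choice. In the example of Section II-A, (10) gives $J_{\min}=9/2+1+4$, the value attained at $s=3/2$.

## IV. Target-achieving control without individual controllability

The conclusions of [3] leave open the case of a system that the agents can control jointly but not individually. Step 3 uses no invertibility, so it also handles this case as far as open-loop controls without communication are concerned. Feasibility and optimality are also discussed in [5], and we make no claim of priority for the statement below. We write $M^+$ for the Moore–Penrose inverse of $M$, so that $MM^+z=z$ for $z\in\operatorname{ran}M$.

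**Theorem 2.** Consider system (1) with no controllability assumption. A target-achieving open-loop family exists if and only if $H$ is compatible, $y\in\operatorname{ran}W$, and $d_l^i\in\operatorname{ran}W_l$ for all $l$ and $i$. In that case the unique such family minimizing $J$ is given by (9), with $W^+$ and $W_l^+$ in place of the inverses.

*Proof:* Let $M$ be $W_l$ or $W$. If $Mz=0$, then

$$\int_{t_0}^T\|B_l^\top e^{-A^\top t}z\|^2dt=z^\top W_lz=0,$$

so $z$ is orthogonal to $\operatorname{ran}G_l$. Since $M$ is symmetric, $\operatorname{ran}G_l\subseteq\operatorname{ran}M$. Also $W_lz=G_l(B_l^\top e^{-A^\top t}z)$ for every $z$. Hence $\operatorname{ran}G_l=\operatorname{ran}W_l\subseteq\operatorname{ran}W$.

If $u$ is target-achieving, then $H$ is compatible, and (5) gives $y=\sum_lG_lu_l^1$ and $d_l^i=G_l(u_l^i-u_l^1)$. So the conditions are necessary.

Conversely, suppose they hold. Then $\bar y=y+\sum_l\bar d_l$ lies in $\operatorname{ran}W$. Put $q=W^+\bar y$ and $P_l^i=q+W_l^+(d_l^i-\bar d_l)$. The controls $\hat u_l^i=B_l^\top e^{-A^\top t}P_l^i$ satisfy

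$$\sum_lG_l\hat u_l^{i_l}=Wq+\sum_l(d_l^{i_l}-\bar d_l)=y+\sum_ld_l^{i_l},$$

so they are target-achieving. The mean of $P_l^i$ over $i$ is $q$ for every $l$, and Step 3 applies unchanged. □

## V. Conclusions

For compatible targets and individually controllable linear systems, the optimal control law of [3] rests on the fact that all the agents' coefficient vectors have the same mean. This makes the law orthogonal to every perturbation that preserves the targets, which proves optimality and uniqueness together. The same argument gives the optimal open-loop law without controllability whenever the target is realizable in open loop. Feedback strategies and signaling between agents are not treated here.
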